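# Superiorization of the inertial viscosity proximal gradient algorithm: an all-or-nothing law for strongly convex targets and prescribed oscillations for total variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Summable perturbations do not move the limit of the inertial viscosity proximal gradient algorithm. We ask what larger perturbations do when they follow normalized negative subgradients of a target function. For step sizes bounded away from $0$ and $2/L$, and inertial terms negligible against the viscosity weights, we determine all perturbation sizes that give convergence for every strongly convex target bounded on bounded sets. Such sizes either leave the limit unchanged or minimize the target exactly over the solution set.

We then take sizes asymptotically proportional to viscosity weights whose consecutive ratios tend to one. The target is the total variation, the contraction is $x/2$, and the step size is $1/L$. For every nonempty compact connected $K\subset\mathbb R^l$ we construct a consistent least-squares problem on which, from every starting point, the rescaled first $l$ coordinates of the iterates have a cluster set as close to $K$ as we wish. For proportional sizes, dividing by the running maximum of the subgradient norms restores convergence.

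**Keywords** Proximal gradient algorithm · Viscosity approximation · Superiorization methodology · Total variation · Cluster sets

**Mathematics Subject Classification** 47H09 · 65K10 · 90C25 · 37N40

## 1 Introduction

Let $H$ be a real Hilbert space, and let $\Omega$ be the solution set of

$$\min_{x\in H}\ \psi(x)+\varphi(x),\tag{1}$$

where $\psi$ is convex with $L$-Lipschitz gradient and $\varphi$ is proper, convex and lower semicontinuous. The *proximal gradient algorithm* iterates the maps $T_n=\mathbf{prox}_{\lambda_n\varphi}(I-\lambda_n\nabla\psi)$. Guo and Cui [3] combined it with Moudafi's viscosity method [2], which averages $T_n$ with a contraction $f$ using weights $\alpha_n\to0$. Their iterates converge strongly to the point $x^*\in\Omega$ determined by

$$\langle x^*-f(x^*),x-x^*\rangle\ge0,\quad\forall x\in\Omega.\tag{2}$$

The *superiorization methodology* [5] perturbs an algorithm by terms $\beta_nv_n$ in order to reduce a target $g$ without necessarily minimizing it. The customary $v_n$ is a normalized negative subgradient of $g$, and the customary target in imaging is the total variation [6, 7]. The theory assumes $\sum\beta_n<\infty$. Even then, only partial results are known on whether the target is improved [8–10].

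Pakkaranang, Kumam, Berinde and Suleiman [4] superiorized an inertial form of the algorithm in [3]. For summable $\beta_n$ their limit is again $x^*$, so the perturbations gain nothing in the limit. Their experiments, however, list $\alpha_n=1/(n+1)$ and, as printed, $\beta_n=1/(5n)$. This sequence is not summable and has the same order as $\alpha_n$. Whether or not that was intended, it suggests a question:

*Can the perturbations be made large enough to move the limit, yet small enough to stop short of constrained minimization, without losing convergence?*

For sizes prescribed in advance, the answer is no.

- Theorem 3 characterizes the pairs $(\alpha_n),(\beta_n)$ that give convergence for all strongly convex targets under Assumptions 1 and 2. The limit is then always $x^*$, or always the minimizer of $g$ over $\Omega$. Every other pair fails for a quadratic target in dimension at most three.
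- Theorem 4 treats total variation, with $\beta_n/\alpha_n\to c\in(0,\infty)$, $\alpha_{n+1}/\alpha_n\to1$, $f(x)=x/2$ and $\lambda_n=1/L$. By choosing only a linear system, we make the leading coordinates of *every* run trace an approximate scaled copy of any compact connected set.
- Theorem 5 shows that, in the same setting, the runs can be made to follow approximately any member of a large class of differential equations.

Non-summable subgradient steps are classical in constrained minimization [11, 12], and viscosity schemes with two parameter sequences have been studied for nonexpansive maps [13]. Our convergence result, Theorem 2, uses standard arguments of that kind. The new results are its converse and Theorems 4 and 5, where the normalization destroys monotonicity. Nesterov [14] showed that normalized step rules need correction under constraints for the sake of speed. Here the normalization causes the loss of convergence itself.

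Universality results are known for online gradient descent with changing losses [15] and for learning in games [16]. In our setting there is one fixed convex target and a linear constraint. The proofs borrow the differential inclusion method [17], relay oscillators [18], approximation by linear filters [19] and approximation by threshold units [20].

Section 2 collects the lemmas. Section 3 contains the main results and the application to signal recovery. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

We use the following notation and facts; see [1] for (ii) and (iii).

(i) The *cluster set* of a sequence in $\mathbb R^k$ is the set of its subsequential limits. The Hausdorff distance is $d_H$, and $z^{(i)}$ is the $i$th coordinate of $z$.

(ii) If $0<\inf\lambda_n\le\sup\lambda_n<2/L$, there is $\nu>0$ such that
$$\|T_ny-z\|^2\le\|y-z\|^2-\nu\|y-T_ny\|^2,\quad\forall y\in H,\ z\in\Omega.$$

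(iii) A convex function that is bounded on bounded sets is continuous and subdifferentiable, and its subgradients are bounded on bounded sets.

(iv) For nonnegative sequences we write $\beta\ll\alpha$ if
$$\limsup_{n\to\infty}\ \sup_{m\ge n}\sum_{j=n}^m(\beta_j-\delta\alpha_j)\le0\quad\text{for every }\delta>0.$$
This is a condition of Kushner–Clark type [21]. It holds, for instance, if $\beta_n$ is the sum of a summable sequence and a sequence that is $o(\alpha_n)$.

**Lemma 1** *Let $\lambda_n$ be as in (ii). If $y_{n_j}\rightharpoonup y$ and $y_{n_j}-T_{n_j}y_{n_j}\to0$, then $y\in\Omega$.*

*Proof* The vector $(y_n-T_ny_n)/\lambda_n+\nabla\psi(T_ny_n)-\nabla\psi(y_n)$ belongs to $\partial(\psi+\varphi)(T_ny_n)$ and tends to $0$ along the subsequence. The graph of the subdifferential is sequentially weak–strong closed. □

**Lemma 2** *Let $a_n\ge0$ satisfy $a_{n+1}\le a_n+o(1)$. Let $e\ll\gamma$ and $\sum\gamma_n=\infty$. Suppose that for each $\varepsilon>0$ there are $\delta,C>0$ such that*
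$$a_{n+1}\le a_n-\delta\gamma_n+Ce_n\quad\text{for all large $n$ with }a_n\ge\varepsilon.$$
*Then $a_n\to0$.*

*Proof* The series $\sum(Ce_n-\delta\gamma_n)$ diverges to $-\infty$, so $a_m<\varepsilon$ infinitely often. Given a large $n$, let $m<n$ be the last such index. Then
$$a_n\le a_{m+1}+\sum_{m<j<n}(Ce_j-\delta\gamma_j)\le\varepsilon+o(1).\qquad\square$$

The next two lemmas concern a relay system in $\mathbb R^k$, $k\ge2$. Put $s(z)=35z^{(2)}-60z^{(1)}+9$ and consider

$$\dot z^{(i)}=i\,(u-z^{(i)}),\quad 1\le i\le k.\tag{3}$$

Here $u(t)\in[0,1]$ is measurable, and almost everywhere $u=1$ if $s(z)>0$ and $u=0$ if $s(z)<0$. Along solutions,

$$\dot s=10u-2s-60z^{(1)}+18.\tag{4}$$

Let $\bar u$ have period $\log6$, with $\bar u=1$ on $[0,\log2)$ and $\bar u=0$ on $[\log2,\log6)$. Set
$$\bar z^{(i)}(t)=\int_0^\infty ie^{-it'}\bar u(t-t')\,dt',\qquad\Gamma_k=\{\bar z(t):t\in\mathbb R\}\subset\mathbb R^k.$$
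Let $\Delta(z)$ denote the distance from $(z^{(1)},z^{(2)})$ to the point $(9/25,9/25)$, at which $s=0$.

**Lemma 3** *We have $\Delta>0$ on $\Gamma_k$. Moreover, for each $r>0$ there is $S>0$ with the following property. Every solution of (3) with $z(0)\in[-2,2]^k$ and $\Delta(z(0))\ge r$ satisfies, for some $\vartheta$,*
$$\|z(t)-\bar z(t+\vartheta)\|\le r/2,\quad\forall t\ge S.$$

*Proof* The solution stays in the cube. While $s\equiv0$, (4) gives $\dot z^{(1)}=5(z^{(1)}-9/25)$. Hence $s\ne0$ at some time bounded in terms of $r$.

While $s>0$, it is a polynomial of degree at most two in $e^{-t}$, with bounded coefficients and constant term $-16$. It therefore vanishes within a bounded time. The zero is simple, because such a polynomial with a double root is nowhere positive. By (4), $z^{(1)}>7/15$ at that moment. There $\dot s<0$ for every $u\in[0,1]$, so the solution crosses into $\{s<0\}$. In that region the constant term is $9$, and the same argument shows that the solution crosses back at a point with $z^{(1)}<3/10$.

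Start now on $\{s=0\}$ with $z^{(1)}=a$, and write $E=e^{-t}$. Then
$$s=(1-E)\big((44-60a)E-16\big)\ \text{ if }u=1,\qquad s=(1-E)\big(9-(60a-9)E\big)\ \text{ if }u=0.$$
So the value of $z^{(1)}$ at the next crossing, and the time until that crossing, are
$$F_1(a)=\frac{7-11a}{11-15a},\quad\log\frac{11-15a}4\qquad(a<3/10),$$
$$F_0(a)=\frac{3a}{20a-3},\quad\log\frac{20a-3}3\qquad(a>7/15).$$
On these ranges $|F_1'|,|F_0'|<1/2$. Also $F_1(1/5)=3/5$ and $F_0(3/5)=1/5$, with times $\log2$ and $\log3$. Thus $\bar z$ solves (3) and meets $\{s=0\}$ only where $z^{(1)}\in\{1/5,3/5\}$. This proves the first claim.

For the given solution, the durations of the phases converge geometrically to $\log2$ and $\log3$, with uniform constants. Its switching times therefore approach those of a translate of $\bar u$ geometrically and uniformly. Variation of constants in (3) gives the second claim. □

**Lemma 4** *Let $K\subset\mathbb R^l$ be nonempty, compact and connected, and let $\eta>0$. There are $k\ge2$ and a linear map $\pi:\mathbb R^k\to\mathbb R^l$ with $d_H(\pi(\Gamma_k),K)\le\eta$.*

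*Proof* The open $\eta/2$-neighbourhood of $K$ is path connected, so it contains a closed curve through a finite $\eta/2$-net of $K$. It therefore suffices to show that $\bar z^{(1)},\bar z^{(2)},\dots$ span a dense subspace of $C(\mathbb R/(\log6)\mathbb Z)$.

Let a signed measure $m$ annihilate these functions, and put $w(t')=\int\bar u(t-t')\,dm(t)$. Then $w$ is bounded and
$$\int_0^1E^{i-1}w(-\log E)\,dE=0,\quad\forall i\ge1,$$
so $w=0$ almost everywhere. The Fourier coefficients of $w$ are products of those of $m$ and of the reflection of $\bar u$. The latter never vanish, because $\log2/\log6$ is irrational. Hence $m=0$. □

## 3 Main results

**Assumption 1** The functions $\psi,\varphi$ are as in (1), and $\Omega\ne\emptyset$. The map $f:H\to H$ is a $\rho$-contraction with $\rho\in[0,1)$. The target $g:H\to\mathbb R$ is convex and bounded on bounded sets.

**Assumption 2**

- (B1) $0<\inf\lambda_n\le\sup\lambda_n<2/L$;
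- (B2) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n\ge0$;
- (B3) $\zeta_n\in[0,1)$ and $\zeta_n\|x_n-x_{n-1}\|=o(\alpha_n)$.

**Algorithm 3.1** (Superiorized inertial viscosity proximal gradient algorithm)

*Initialization:* Choose $x_0,x_1\in H$. For $n=1,2,\dots$ perform the following steps.

*Step 1:* If $0\in\partial g(x_n)$, put $d_n=v_n=0$. Otherwise choose $d_n\in\partial g(x_n)$ and put $v_n=-d_n/\|d_n\|$.

*Step 2:* Put $y_n=x_n+\zeta_n(x_n-x_{n-1})+\beta_nv_n$.

*Step 3:* Put $x_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)T_ny_n$.

This is Algorithm 3.2 of [4] without its stopping test. The directions are those of the experiments in [4], except that $g$ need not equal $\varphi$. Unlike [4], we keep $\lambda_n$ away from $2/L$ and do not restrict its variation. A *run* is a sequence generated by Algorithm 3.1 under Assumptions 1 and 2.

The *running-maximum variant* uses instead
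$$v_n=-d_n/D_n,\qquad D_n=\max\{1,\|d_1\|,\dots,\|d_n\|\}.$$

**Theorem 1** *If $\beta_n=O(\alpha_n)$, all runs of the algorithm and of its variant are bounded. If $\beta_n\to0$ and $g$ is strongly convex, all runs of the algorithm are bounded.*

*Proof* Fix $z\in\Omega$ and put $a_n=\|x_n-z\|$. By (B3),
$$a_{n+1}\le(1-(1-\rho)\alpha_n)\|x_n+\beta_nv_n-z\|+C\alpha_n.$$
So $a_{n+1}\le a_n+o(1)$, and it suffices to show that $a_{n+1}\le a_n$ when $n$ and $a_n$ are both large. This is clear if $\beta_n=O(\alpha_n)$.

In the second case, a large $a_n$ forces $g(x_n)>\sup_{\|x-z\|\le1}g(x)$. Then $\|v_n\|=1$, and the subgradient inequality at $z-v_n$ gives $\langle v_n,x_n-z\rangle\le-1$. Hence $\|x_n+\beta_nv_n-z\|\le a_n$ once $\beta_n\le2$. □

**Theorem 2**

(a) *If $g$ is strongly convex and $\beta\ll\alpha$, every run converges strongly to the point $x^*$ in (2).*

(b) *If $g$ is strongly convex, $\beta_n\to0$ and $\alpha\ll\beta$, every run converges strongly to the minimizer of $g$ over $\Omega$.*

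(c) *If $\beta_n/\alpha_n\to c\in(0,\infty)$, every run of the running-maximum variant converges strongly to a point $z\in\Omega$. With $t=c/\lim D_n$,*
$$g(z)\le g(x^*)-\frac{1-\rho}{t}\|z-x^*\|^2.$$

*Proof* In each case $\beta_n\to0$, so the run and $\{d_n\}$ are bounded. Put $F=I-f$ and $r_n=\|y_n-T_ny_n\|$. For $z\in\Omega$ put $a_n=\|x_n-z\|^2$.

**Step 1:** We prove that

$$a_{n+1}\le a_n-\tfrac\nu2r_n^2-2\alpha_n\langle Fx_n,x_n-z\rangle+2\beta_n\langle v_n,x_n-z\rangle+o(\alpha_n+\beta_n).\tag{5}$$

Expand the square of $x_{n+1}-z=(T_ny_n-z)+\alpha_n(f(y_n)-T_ny_n)$. Fact (ii) and $y_n-x_n\to0$ give
$$a_{n+1}\le\|y_n-z\|^2-\nu r_n^2-2\alpha_n\langle Fx_n,x_n-z\rangle+C\alpha_nr_n+o(\alpha_n).$$
Now use $C\alpha_nr_n\le\nu r_n^2/2+O(\alpha_n^2)$ and
$$\|y_n-z\|^2=a_n+2\beta_n\langle v_n,x_n-z\rangle+o(\alpha_n+\beta_n).$$

**Step 2:** We choose $z$ and a quantity $E_n$ in each case.

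- In (a), let $z=x^*$ and $E_n=\langle Fx_n,x_n-z\rangle$.
- In (b), let $z$ minimize $g$ over $\Omega$ and let $E_n=\langle d_n,x_n-z\rangle$.
- In (c), let $z$ be the fixed point of the contraction $\mathbf{prox}_{tg+\iota_\Omega}\circ f$, where $\iota_\Omega$ is the indicator function, and let $E_n=\langle Fx_n+td_n,x_n-z\rangle$.

In case (c),

$$\langle Fz,x-z\rangle+t(g(x)-g(z))\ge0,\quad\forall x\in\Omega.\tag{6}$$

In all three cases $E_n\ge\sigma a_n+G(x_n)$ with $\sigma>0$. Here $G$ is, respectively, $\langle Fz,\cdot-z\rangle$, $g-g(z)$, or the left side of (6). It is weakly lower semicontinuous and nonnegative on $\Omega$. By Lemma 1, $\liminf G(x_{n_j})\ge0$ whenever $r_{n_j}\to0$. So for every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$,
$$a_n\ge\varepsilon\quad\Longrightarrow\quad r_n\ge\delta\ \text{ or }\ E_n\ge\delta.$$

**Step 3:** We conclude. If $r_n\ge\delta$, the term $-\nu r_n^2/2$ dominates in (5). Thus there are $\delta',C>0$ such that, for large $n$ with $a_n\ge\varepsilon$, the difference $a_{n+1}-a_n$ is at most
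$$-\delta'\alpha_n+C\beta_n,\qquad-\delta'\beta_n+C\alpha_n,\qquad-\delta'\alpha_n$$
in cases (a), (b), (c) respectively. In (b) we have $\sum\beta_n=\infty$ because $\alpha\ll\beta$. Lemma 2 gives $a_n\to0$.

Finally, (2) and strong monotonicity give $\langle Fz,z-x^*\rangle\ge(1-\rho)\|z-x^*\|^2$. Taking $x=x^*$ in (6) yields the estimate in (c). □

We now show that (a) and (b) exhaust the possibilities for Algorithm 3.1.

**Theorem 3** *Fix $(\alpha_n)$ and $(\beta_n)$ satisfying (B2). The following are equivalent.*

(i) *For all data in Assumption 1 with $g$ strongly convex, every run converges strongly.*

(ii) *Every run converges whenever $\dim H\le3$, $\psi=0$, $\varphi$ is the indicator of a linear subspace, $f=0$, $\zeta_n=0$ and $g$ is a strongly convex quadratic.*

(iii) *Either $\beta\ll\alpha$, or $\beta_n\to0$ and $\alpha\ll\beta$.*

*Proof* Theorem 2 gives (iii)⇒(i), and (i)⇒(ii) is trivial. Assume (ii). The iteration is then $x_{n+1}=(1-\alpha_n)P_\Omega(x_n+\beta_nv_n)$.

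**Step 1:** We prove that $\beta_n\to0$.

Take $H=\Omega=\mathbb R$, $g(x)=(x-a)^2$ and $x_1=0$. Since $v_n\in\{0,\pm1\}$, the iterates lie in a countable set independent of $a$. Choose $a$ outside that set. Then $|x_{n+1}-(1-\alpha_n)x_n|=(1-\alpha_n)\beta_n$ for all $n$, and convergence forces $\beta_n\to0$.

**Step 2:** We prove that either (iii) holds or

$$\sum_{j\le n}\beta_j\Big/\sum_{j\le n}\alpha_j\to c\in(0,\infty).\tag{7}$$

Take $\Omega=\mathbb R\times\{0\}\subset\mathbb R^2$, $g(x)=\|x-(1,1)\|^2$ and $x_1=0$. Then $x_n=(p_n,0)$, and $p_n$ has a limit $\ell$. With $w=(\ell-1)/\sqrt{(\ell-1)^2+1}$,

$$p_{n+1}-p_n=-\alpha_n(\ell+o(1))-\beta_n(w+o(1)).\tag{8}$$

Let $\delta>0$. If $\ell=0$, then $\beta_n-\delta\alpha_n\le2(p_{n+1}-p_n)$ for large $n$, and summing gives $\beta\ll\alpha$. If $\ell=1$, then $\alpha_n-\delta\beta_n\le2(p_n-p_{n+1})$ for large $n$, so $\alpha\ll\beta$. Otherwise $\ell w\ne0$. Summing (8) then gives $\sum\beta_n=\infty$ and (7) with $c=-\ell/w$.

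**Step 3:** Assuming (7), we construct a problem in $\mathbb R^3$.

For $z\in\mathbb R^2$ put
$$r(z)=(z^{(1)}-1,\ 2z^{(2)}-1),\qquad h(z)=7+14z^{(1)}-39z^{(2)}.$$
Let $G_0$ be a quadratic with gradient $r$. For $\varepsilon>0$ and $C$ large, the quadratic
$$G(z,y)=\varepsilon G_0(z)+yh(z)+Cy^2$$
is strongly convex on $\mathbb R^3$. Take $g(x)=G(x/(c\varepsilon))$ and $\Omega=\mathbb R^2\times\{0\}$. For $x_n=c\varepsilon(z_n,0)$ and $\gamma_n=\beta_n/c$, the iteration becomes
$$z_{n+1}=S_n(z_n):=(1-\alpha_n)\big(z_n-\gamma_nW_\varepsilon(z_n)\big),\qquad W_\varepsilon=\frac r{\sqrt{\varepsilon^2\|r\|^2+h^2}}.$$
The field $W_\varepsilon$ is bounded. It is real analytic because $h=3/2$ at the zero of $r$.

Suppose that $z_n\to z$. Summing the increments and using (7) gives $z+W_\varepsilon(z)=0$. Put $m=(\varepsilon^2\|r(z)\|^2+h(z)^2)^{-1/2}$. Then $z=-mr(z)$, so
$$z=\Big(\frac m{1+m},\frac m{1+2m}\Big),\qquad m^2h(z)^2=1-\varepsilon^2\|z\|^2.$$
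Substitution gives
$$mh(z)=\frac{m(3m^2-4m+7)}{(1+m)(1+2m)}=1+\frac{(m-1)(3m^2-3m+1)}{(1+m)(1+2m)}.$$
This function of $m>0$ is positive and equals $1$ only at $m=1$. It tends to $0$ and to $\infty$ at the two ends. Hence, as $\varepsilon\to0$, all possible limits $z$ approach $(1/2,1/3)$. At that point $h=1$ and
$$\operatorname{div}(r/h)=3-\langle r,\nabla h\rangle=-3.$$
We can therefore fix $\varepsilon$ and an open disc $U$ that contains all possible limits and on which $\operatorname{div}W_\varepsilon\le-5/2$.

**Step 4:** We prove that the run diverges for almost every $z_1$.

For large $j$, the map $S_j$ is injective on $U$, and there
$$\log\det DS_j\ge2.4\gamma_j-2.1\alpha_j.$$
By (7), the sum of these lower bounds diverges to $+\infty$. For large $n$, let $Z_n$ be the set of values of $z_n$ whose orbit stays in $U$ from time $n$ on. The successive images of $Z_n$ lie in $U$, while their areas are multiplied by factors tending to infinity. So $Z_n$ is a null set.

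Each $S_j$ is a bounded continuous perturbation of an invertible linear map, so it is onto by Brouwer's theorem. By Sard's theorem its analytic Jacobian determinant is not identically zero, and hence vanishes only on a null set. Preimages of null sets under $S_j$ are therefore null.

Every convergent run has $z_n\in Z_n$ for all large $n$, so the starting points of convergent runs form a null set. This contradicts (ii). Thus (7) is impossible, and (iii) holds. □

### 3.1 Application to signal recovery problems

We now examine the intermediate regime for the recovery of a signal from exact linear measurements.

**Assumption 3**

- $H=\mathbb R^N$, $\varphi=0$, $\psi(x)=\frac12\|Ax-b\|^2$ with $AA^T=I$, and $\lambda_n=1/L=1$. Thus $\Omega=\{x:Ax=b\}$ and $T_n=P_\Omega$.
- $f(x)=x/2$ and $g(x)=\sum_{i<N}|x^{(i+1)}-x^{(i)}|$.
- $d_n=d(x_n)$ is the usual subgradient,
$$d^{(i)}(x)=\operatorname{sgn}(x^{(i)}-x^{(i-1)})-\operatorname{sgn}(x^{(i+1)}-x^{(i)}),$$
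where $\operatorname{sgn}0=0$ and undefined terms are omitted.
- $(\alpha_n)$ and $(\beta_n)$ are given, satisfy (B2), and have $\alpha_{n+1}/\alpha_n\to1$ and $\beta_n/\alpha_n\to c\in(0,\infty)$.

Only $N$, $A$ and $b$ remain to be chosen. This amounts to choosing a proper affine subspace $\Omega\subset\mathbb R^N$.

The idea is that $\|d(x)\|^2$ essentially counts the local extrema of $x$. Extrema of tiny amplitude barely affect the direction of motion inside $\Omega$, but they change its speed through the normalization. They can therefore act as switches.

Write $\mathbf 1=(1,\dots,1)$, $\Lambda=\operatorname{diag}(1,\dots,k)$, $\mathbf e=\Lambda\mathbf 1$ and $Q=\Lambda-\frac12I$. Let $[z]_R$ be the projection of $z$ onto $[-R,R]^k$.

**Proposition 1** *Let $q_0\in\mathbb R$ and $\omega,R,\delta>0$. Let $s_1,\dots,s_m:\mathbb R^k\to\mathbb R$ and $\pi:\mathbb R^k\to\mathbb R^l$ be affine. There are $N,A,b$ as in Assumption 3, with $\dim\Omega=k$, and $\kappa>0$, such that the following holds. Every run is bounded and has $\operatorname{dist}(x_n,\Omega)\to0$. For every run there are a bounded sequence $z_n\in\mathbb R^k$ and positive numbers $\varepsilon_n=o(\alpha_n)$ with these properties.*

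(a) $\kappa^{-1}(x_n^{(1)},\dots,x_n^{(l)})=(1-\alpha_{n-1}/2)\,\pi(z_n)+o(\alpha_n)$.

(b) *For large $n$,*
$$z_{n+1}=z_n+\alpha_n\big(u_n\mathbf e-z_n/2-Q[z_n]_R+\xi_n\big),\qquad\|\xi_n\|\le\delta.$$
*Here $u_n=q_0+\omega\sum_j\chi_{j,n}$, where $\chi_{j,n}\in[0,1]$ equals $1$ if $s_j(z_n)>\varepsilon_n$ and $0$ if $s_j(z_n)<-\varepsilon_n$.*

(c) *If $\langle\nabla s_j,\mathbf e\rangle\ne0$, then $s_j(z_n)$ is not $o(\alpha_n)$.*

*Proof* Let $\varepsilon\in(0,1)$ be small, and put $M=\lceil\varepsilon^{-3}\rceil$ and $\mu=\varepsilon/M$. Constants in $O(\cdot)$ depend only on the data of the proposition. The symbol $o(\cdot)$ refers to $n\to\infty$ along a fixed run.

**Step 1:** We construct $\Omega$.

Let $h_1,\dots,h_W$ list the following affine functions on $\mathbb R^k$:

- (F1) $\frac\varepsilon4(i-\frac12)(z^{(i)}-\vartheta)$, for $i\le k$ and $\vartheta\in\varepsilon\mathbb Z\cap[-R,R]$;
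- (F2) $\lceil2\varepsilon\omega M\rceil$ copies of $\mu s_j$, for each $j\le m$;
- (F3) $M$ copies of the constant $1$;
- (F4) the function $\frac14\langle\mathbf e/\varepsilon-RQ\mathbf 1,z\rangle+a_0$;
- (F5) $\langle w_i,z\rangle-a_i$ and $-\langle w_i,z\rangle-a_i'$, for $i\le k$.

With levels $c_1,\dots,c_{W+1}$, define the signal
$$X(z)=\big(\mu\pi(z),\ c_1+h_1(z),\ c_1-h_1(z),\ \dots,\ c_W+h_W(z),\ c_W-h_W(z),\ c_{W+1}\big)$$
of length $N=l+2W+1$. Let $J$ be the linear part of $X$. Then
$$\|X(z)\|^2=\mu^2\|\pi(z)\|^2+2\sum_jh_j(z)^2+\text{const}.$$
In particular $J^TJ=G+4\sum w_iw_i^T$, where $G$ is independent of all parameters still free. Fix $\gamma>\|G\|$ and choose a basis $(w_i)$ such that $J^TJ=\gamma I$.

Put $z^0=2(q_0+1/\varepsilon)\mathbf e$, and let $B$ be the closed ball of radius $4\sqrt{8M\gamma}+1$ about $z^0$. We choose the remaining parameters in the following order.

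1. Choose $a_0$ so that (F4) is at least $1$ on $B$.
2. The family (F5) contributes the linear term $4\sum(a_i'-a_i)\langle w_i,z\rangle$ to $\|X(z)\|^2$. Choose the differences $a_i'-a_i$ so that $\|X(z)\|^2=\gamma\|z-z^0\|^2+\text{const}$. Then $X(z^0)$ is orthogonal to the range of $J$.
3. Increase $a_1,a_1',\dots,a_k,a_k'$ by a common amount so that the functions (F5) are at most $-1$ on $B$.
4. Choose the levels so that, on $B$, the first entry of each pair and the last entry of $X$ exceed their predecessors by at least $1$.

Put $\tau_0=c/(\gamma\sqrt{8M})$. For a number $\tau>0$ with $|\tau_0/\tau-1|\le\varepsilon^2$, to be fixed in Step 4, set
$$\Omega=\tau X(\mathbb R^k),\qquad\kappa=\tau\mu.$$

**Step 2:** We reduce a run to $\mathbb R^k$.

Let $P$ be the orthogonal projection onto the range of $J$. We have $\|y_n-x_n\|\le(c+o(1))\alpha_n$ and
$$Px_{n+1}=\Big(1-\frac{\alpha_n}2\Big)Py_n,\qquad x_{n+1}-P_\Omega x_{n+1}=\frac{\alpha_n}2\big(y_n-P_\Omega y_n-\tau X(z^0)\big).$$
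Hence $\limsup\|Py_n\|\le2c$, and the distances from $x_n$ and $y_n$ to $\Omega$ tend to $0$. In particular the run is bounded.

Define $z_n$ by $\tau X(z_n)=P_\Omega y_{n-1}$. Then $Py_{n-1}=\tau J(z_n-z^0)$. Since $\tau\ge\tau_0/2$, it follows that $z_n\in B$ for large $n$. Moreover,
$$x_n=\Big(1-\frac{\alpha_{n-1}}2\Big)P_\Omega y_{n-1}+\frac{\alpha_{n-1}}2(y_{n-1}-P_\Omega y_{n-1}),$$
so that

$$x_n=\tau(1-\alpha_{n-1}/2)\big(X(z_n)+x_n'\big),\qquad x_n'=o(\alpha_n).\tag{9}$$

This proves (a). Applying $J^T/(\tau\gamma)$ to $y_n=x_n+\beta_nv_n+o(\alpha_n)$ gives

$$\frac{z_{n+1}-z_n}{\alpha_n}=\frac{z^0-z_n}2+\frac{\tau_0}\tau\sqrt{8M}\,J^Tv_n+o(1).\tag{10}$$

**Step 3:** We prove (b).

Let $n$ be large. The map $d$ is invariant under positive scaling. By (9) and the choice of levels, the entries of $d_n$ on the $j$th pair are $(2\sigma_j,-2\sigma_j)$ with $\sigma_j\in\{0,\frac12,1\}$. Here $\sigma_j=1$ if $h_j(z_n)>\|x_n'\|_\infty$, and $\sigma_j=0$ if $h_j(z_n)<-\|x_n'\|_\infty$. The other $l+1$ entries have modulus at most $2$. Therefore
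$$J^Td_n=4\sum_j\sigma_j\nabla h_j+O(\mu),\qquad\|d_n\|^2=8\sum_j\sigma_j^2+O(1).$$

Let $\chi_{j,n}$ be the mean of $\sigma^2$ over the copies of $\mu s_j$, and put $\varepsilon_n=\|x_n'\|_\infty/\mu+\alpha_n^2$. The five families behave as follows.

- On (F3) and (F4) we have $\sigma=1$, and on (F5) we have $\sigma=0$.
- For each $i$, the $\sigma$ in (F1) satisfy $\varepsilon\sum_\vartheta\sigma=[z_n]_R^{(i)}+R+O(\varepsilon)$, since at most one of them is undetermined.
- The family (F2) contributes $O(\mu M)=O(\varepsilon)$ to $J^Td_n$.

Since (F1) has $O(1/\varepsilon)$ members, we obtain
$$J^Td_n=\frac{\mathbf e}\varepsilon+Q[z_n]_R+O(\varepsilon),\qquad\frac{\|d_n\|^2}{8M}=1+2\varepsilon(u_n-q_0)+O(\varepsilon^2).$$
Consequently
$$\frac{\tau_0}\tau\sqrt{8M}\,J^Tv_n=-\frac{\mathbf e}\varepsilon+(u_n-q_0)\mathbf e-Q[z_n]_R+O(\varepsilon).$$
Insert this into (10) and use $z^0/2=q_0\mathbf e+\mathbf e/\varepsilon$. This gives (b) when $\varepsilon$ is small enough.

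**Step 4:** We prove (c).

Take $\varepsilon$ so small that $s_j(z^0)\ne0$ for every $j$ with $\langle\nabla s_j,\mathbf e\rangle\ne0$. Suppose that $s_j(z_n)=o(\alpha_n)$ for such a $j$. Pairing (10) with $\nabla s_j$ gives
$$\frac{s_j(z^0)}2+\frac{\tau_0}\tau\sqrt{8M}\,\langle\nabla s_j,J^Tv_n\rangle\to0.$$
The vectors $v_n$ belong to a finite set independent of $\tau$ and of the run, because $d_n\in\{0,\pm1,\pm2\}^N$. So the displayed expression vanishes for some member of that set. This can happen for only finitely many $\tau$, and we choose $\tau$ to avoid them. □

We record a consequence of (b). Suppose that $\delta\le1/4$, $1\le R_1\le R$, and $|u_n|\le R_1-1$ for large $n$. A coordinate of $z_n$ with modulus at least $R_1-\frac12$ then moves towards $0$ by at least $\alpha_n/4$. The increments tend to $0$ and $\sum\alpha_n=\infty$. Hence, for large $n$,

$$z_n\in[-R_1,R_1]^k,\qquad z_{n+1}=z_n+\alpha_n(u_n\mathbf e-\Lambda z_n+\xi_n).\tag{11}$$

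**Theorem 4** *Let $K\subset\mathbb R^l$ be nonempty, compact and connected, and let $\eta>0$. There are $N,A,b$ as in Assumption 3, and $\kappa>0$, with the following property. For all starting points and all inertial parameters satisfying (B3), the run is bounded, $Ax_n\to b$, and the cluster set of*
$$\kappa^{-1}(x_n^{(1)},\dots,x_n^{(l)})$$
*lies within Hausdorff distance $\eta$ of $K$. In particular, no run converges if $\operatorname{diam}K>2\eta$.*

*Proof* **Step 1:** We choose the constants.

By Lemma 4, take $k$ and $\pi$ with $d_H(\pi(\Gamma_k),K)\le\eta/2$. Where $\Delta=0$, the right side of (4) equals $10u-18/5$. So we can choose $r>0$ such that

- $r\|\pi\|\le\eta/2$, and $\Delta>3r$ on $\Gamma_k$;
- on $\{\Delta\le2r\}$, the right side of (4) is at least $2$ for $u=1$ and at most $-2$ for $u=0$.

Let $S$ be given by Lemma 3.

Call a sequence *$\delta$-admissible* if for large $n$ it satisfies (11) with $R_1=2$, $\|\xi_n\|\le\delta$ and $u_n\in[0,1]$, where $u_n=1$ if $s(z_n)>\varepsilon_n$ and $u_n=0$ if $s(z_n)<-\varepsilon_n$, for some positive $\varepsilon_n=o(\alpha_n)$. Put $t_n=\sum_{j<n}\alpha_j$, and let $\hat z$ be the piecewise linear function with $\hat z(t_n)=z_n$.

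There is $\delta\in(0,1/70]$ with the following property: for every $\delta$-admissible sequence and all large $n$, the function $\hat z$ is within $r/2$, on $[t_n,t_n+2S+3]$, of a solution of (3) in $[-2,2]^k$.

Indeed, otherwise there would be a sequence of violating segments on which $\delta$, $\alpha_j$ and $\varepsilon_j$ tend uniformly to $0$. Translate them to $[0,2S+3]$. A subsequence converges uniformly by the Arzelà–Ascoli theorem, and its piecewise constant controls converge weak-star. The limit satisfies the differential equation in (3). Its control is $1$ where $s>0$ and $0$ where $s<0$. It is thus a solution, which is a contradiction.

Apply Proposition 1 with this $\delta$ and $\pi$, and with $q_0=0$, $\omega=m=1$, $s_1=s$ and $R=2$. By (11), every run yields a $\delta$-admissible sequence. Since $\langle\nabla s,\mathbf e\rangle=10$, part (c) applies.

**Step 2:** We prove that $\Delta(z_n)>2r$ infinitely often.

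Suppose not. If $n$ is large and $s(z_n)>\varepsilon_n$, then $\|\nabla s\|<70$ gives
$$s(z_{n+1})\ge s(z_n)+\alpha_n>\varepsilon_{n+1}.$$
By induction $s(z_n)\to\infty$, which is impossible. The case $s(z_n)<-\varepsilon_n$ is excluded in the same way. So $|s(z_n)|\le\varepsilon_n$ for all large $n$, contradicting Proposition 1(c).

**Step 3:** We locate the cluster set.

Take a large $n$ with $\Delta(z_n)>2r$. By Step 1 and Lemma 3, $\hat z$ is within $r$ of a time translate of $\bar z$ on $[t_n+S,t_n+2S+3]$. In particular $\Delta(\hat z)>2r$ on this interval. We can therefore repeat the argument from an index $n'$ with $t_{n'}\in[t_n+S,t_n+S+1]$.

The intervals obtained in this way cover a half-line, and each is longer than the period $\log6$. Since $z_{n+1}-z_n\to0$, the cluster set of $\{z_n\}$ is within Hausdorff distance $r$ of $\Gamma_k$. Proposition 1(a) completes the proof. □

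The same construction prescribes the law of motion.

**Theorem 5** *Let $q:\mathbb R^k\to[-1,1]$ be continuous, and let $\eta>0$. There are $N,A,b$ as in Assumption 3, and $\kappa>0$, such that for every run the vectors $p_n=\kappa^{-1}(x_n^{(1)},\dots,x_n^{(k)})$ satisfy*
$$\limsup_{n\to\infty}\Big\|\frac{p_{n+1}-p_n}{\alpha_n}-\big(q(p_n)\mathbf e-\Lambda p_n\big)\Big\|\le\eta.$$

*Proof* Choose $\delta\in(0,1/4]$ with $(2\|\mathbf e\|+1)\delta\le\eta$. Extend the restriction of $q$ to $[-3,3]^k$ to a continuous function, periodic in each variable, with values in $[-1,1]$. Approximate the extension within $\delta$ on $\mathbb R^k$ by a trigonometric polynomial
$$\tilde q(z)=\sum_{i=1}^{m_0}b_i\cos(\langle w_i,z\rangle+\vartheta_i).$$
Put $R=\sum|b_i|+3$ and $\omega=\delta/(2m_0)$.

Replace the $i$th term by a step function of $\langle w_i,z\rangle$ with finitely many jumps $\pm\omega$ at distinct points. We choose it within $\omega$ of that term on $[-R,R]^k$, and bounded by $|b_i|+\omega$ everywhere. Away from the jumps, the sum of these step functions has the form $q_0+\omega\,\#\{j:s_j(z)>0\}$ with affine $s_j$. Apply Proposition 1 to these data with $\pi=I$.

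For large $n$, at most one $s_j$ from each step function satisfies $|s_j(z_n)|\le\varepsilon_n$. Hence $|u_n|\le\sum|b_i|+\delta\le R-1$, and (11) holds with $R_1=R$. It follows that $|u_n-\tilde q(z_n)|\le\delta$ for large $n$, so $|u_n|\le2$. Then (11) holds with $R_1=3$, and $|u_n-q(z_n)|\le2\delta$ for large $n$.

Finally, Proposition 1(a) and $\alpha_n-\alpha_{n-1}=o(\alpha_n)$ give $p_n-z_n\to0$ and $p_{n+1}-p_n=z_{n+1}-z_n+o(\alpha_n)$. The claim follows from (11). □

**Remark 1** On every problem constructed in Theorems 4 and 5, the running-maximum variant converges by Theorem 2(c). The oscillations are therefore caused by the division by $\|d_n\|$.

## 4 Examples

The following examples are consequences of the theorems and involve no numerical computation.

**Example 1** Let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, and let $\beta_n=cn^{-a'}$ with $c,a'>0$. By Theorem 3, Algorithm 3.1 converges for all strongly convex targets in Assumption 1 if and only if $a'\ne a$. The limit is $x^*$ when $a'>a$, and the minimizer of $g$ over $\Omega$ when $a'<a$.

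**Example 2** Take the parameters printed in [4]:
$$\alpha_n=\frac1{n+1},\quad\beta_n=\frac1{5n},\quad f(x)=\frac x2,\quad\zeta_n\le\frac12,\quad\zeta_n\|x_n-x_{n-1}\|\le\frac1{n^2}.$$
Use the total variation target and $\lambda_n=1/L$. In the proof of Theorem 4, take $K=\Gamma_2$, $k=2$, $\pi=I$ and a small $\eta$. We obtain a linear system with a two-dimensional solution set on which no run converges.

The oscillation is hard to detect. We have $Ax_n\to b$ and $\|x_{n+1}-x_n\|=O(1/n)$, while one period of $\bar z$ corresponds to multiplying $n$ by about $6$. We make no claim of divergence for the experiments of [4] themselves, which use the $\ell_1$ target and $\lambda_n=0.3/L$.

**Example 3** On any given ball, every equation $y^{(k)}=F(y,y',\dots,y^{(k-1)})$ with continuous $F$ is linearly conjugate to one of the systems $\dot p=q(p)\mathbf e-\Lambda p$ of Theorem 5. (Superscripts on $y$ denote derivatives.)

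To see this, let $c_1,\dots,c_k$ solve the Vandermonde system
$$\sum_ic_i\,i\,(-i)^j=\begin{cases}0,&0\le j<k-1,\\1,&j=k-1.\end{cases}$$
All $c_i$ are nonzero. For $a>0$ put $y_j=a^{-1}\sum_ic_i(-i)^jp^{(i)}$. Then $y_0,\dots,y_{k-1}$ are linear coordinates, and $y_k$ is a linear function of them that does not depend on $a$. We have $\dot y_j=y_{j+1}$ for $j<k-1$, and $\dot y_{k-1}=y_k+q/a$. Take $q=a(F-y_k)$, truncated to $[-1,1]$. For small $a$ the truncation is inactive on the given ball.

## 5 Conclusions

Superiorization aims at an outcome between that of the unperturbed algorithm and constrained minimization. For Algorithm 3.1 with prescribed perturbation sizes, convergence for all strongly convex targets is possible only at these two extremes. At proportional sizes, under Assumption 3, total variation superiorization can follow an approximately prescribed oscillation from every starting point. Normalizing by the running maximum gives convergence at such sizes, with a target value no larger than $g(x^*)$.

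The matrices in Theorems 4 and 5 are large and specially designed, and the proofs use $\lambda_n=1/L$. We do not know whether these oscillations occur for random or tomographic matrices, or whether divergence from every starting point persists for other step sizes.
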